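\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{ass}[theo]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Pre-scheduled random arrivals are locally Poisson:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
\noindent
Let client $i\in\Z$ arrive at time $i/\lambda+\sigma X_i$, where the $X_i$ are
i.i.d.\ with a bounded continuous density. Guadagni, Ndreca and Scoppola showed
that, for delays of finite variance, the number of arrivals in a fixed bounded
interval converges in total variation to a Poisson variable as
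$\sigma\to\infty$, with or without independent deletions. We give a short proof,
which needs no moment condition and applies to the joint law of all the arrival
times in the interval. We enlarge the interval to a whole number of slots, write
down the density of the arrival times, and bound it from below by Fatou's lemma.
The proof uses no generating function, coupling or Poisson approximation theorem,
and it does not need the convergence of the mean. A separate approximation step
extends the result to arbitrary densities.
\end{abstract}

\bigskip
\noindent{\bf Keywords:} Scheduled arrivals, perturbed lattice, Poisson process,
total variation.

\section{Introduction}

The purpose of this note is to prove, with as few tools as possible, that a
regular schedule disturbed by large independent delays looks like a Poisson
process on every bounded interval.

Streams of this kind occur whenever clients have appointments and miss them by a
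random amount. Their study goes back at least to Winsten \cite{Win}; see
\cite{ACGX} for the later queueing literature. Guadagni, Ndreca and Scoppola
\cite{GNS} used them to model air traffic, under the name \emph{pre-scheduled
random arrivals} (PSRA). Their main theorem \cite[Lemma 2.4 and Theorem 2.5]{GNS}
concerns delays obtained by dilating, by a factor $\sigma$, a bounded continuous
density of finite variance. It says that the number of arrivals in $(t,t+T]$
converges in total variation to a Poisson variable as $\sigma\to\infty$, also
when clients are deleted at random. The result belongs to a classical family,
which includes the Poisson limits for random translations \cite{Dob,Sto} and for
superpositions of sparse processes \cite{Gri}. For Gaussian perturbations of a
lattice, convergence in distribution also appears in \cite[Section 6]{GMS}.

The proof in \cite{GNS} expands the logarithm of a generating function, finds the
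limit of the mean, and applies the continuity theorem. The shortest alternative
we know relies on Le Cam's inequality \cite{LC}, which is usually proved by
coupling; a recent elementary account is \cite{Sch}. That route has three steps.
One compares a sum of Bernoulli variables with the Poisson variable of the same
mean, shows that the mean converges, and compares two Poisson laws with nearby
means. The second step involves a Riemann sum over the whole line, and requires
some control of its tails (Remark \ref{spikes}). The conclusion concerns only the
number of arrivals. To reach their positions one also needs a process version of
the inequality and the $L^1$ convergence of the arrival rate.

We avoid these steps by looking at the positions from the start. A statement about
all the arrival times passes to subintervals, so we are free to enlarge the
interval to a whole number of slots. On such an interval the mean is
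\emph{exactly} the Poisson mean, for every $\sigma$. Moreover, the arrival times
have an explicit density, and to prove that probability densities converge it is
enough to bound them from below. Thus the tails of the Riemann sum never have to
be estimated. The whole argument consists of two lemmas of a few lines each and
one use of dominated convergence.

The individual ingredients are not new. The exact value of the mean on a whole
number of slots, and the bound of order $1/\sigma$ for a single client, both occur
in \cite{GNS}. The density we use is the Janossy density \cite[Chapter 5]{DVJ},
and the last step is Scheff\'e's argument \cite{Scheffe}. One-sided bounds on a
density ratio are used for Bernoulli sums by D\"umbgen and Wellner \cite{DW}, and
a one-sided comparison on the space of configurations is used for random lattices
by Klartag \cite{Kla}. What we contribute is the way these ingredients are
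combined, which we have not seen elsewhere.

Section 2 defines the process and contains the complete proof. Section 3, which is
not needed for the theorem of \cite{GNS}, treats arbitrary densities, gives a rate
for densities of bounded variation, and explains why the interval must be bounded.
Section 4 collects some closing comments.

\section{The arrival process: a lower bound on its density}

In this section we define the PSRA process and compare it with the Poisson process.
Fix $\lambda>0$ and $0<\gamma\le1$. Client $i$ has arrival time
\begin{equation}
t_i=\frac i\lambda+\sigma X_i,\qquad i\in\Z,
\end{equation}
and is deleted with probability $1-\gamma$, independently of everything else. The
PSRA process is the set of arrival times of the remaining clients. The model
without deletions is the case $\gamma=1$.

\begin{ass}\label{A}
The $X_i$ are i.i.d.\ with a continuous density $f\le M<\infty$, which does not
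depend on $\sigma$.
\end{ass}

\noindent
This is Assumption 2.1 of \cite{GNS} without the moment condition. Multiplying all
times by $\lambda$ only replaces $\sigma$ by $\lambda\sigma$, so we take
$\lambda=1$ in all the computations.

Let $K$ be a positive integer and $W=(0,K]$. Every translate of $W$ contains
exactly $K$ integers, that is,
\begin{equation}\label{tile}
\sum_{i\in\Z}\one\{i+y\in W\}=K\qquad\text{for all }y\in\R .
\end{equation}
Hence the probabilities $p_i=\gamma P(i+\sigma X_0\in W)$ of seeing client $i$ in
$W$ satisfy
\begin{equation}\label{mean}
\sum_{i\in\Z}p_i=\gamma K .
\end{equation}
In particular, $W$ almost surely contains finitely many arrivals. List them in
increasing order as $x=(x_1,\dots,x_n)$. This is a random point of
\[
\Omega=\bigsqcup_{n\ge0}\{x\in W^n:\ x_1<\dots<x_n\},
\]
where each piece carries Lebesgue measure and the empty list has mass one. On
$\Omega$ the Poisson process of rate $\gamma$ has density
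\[
\pi(x)=\gamma^ne^{-\gamma K}.
\]
For the PSRA process, we split according to the client $i_k$ who arrives at $x_k$;
no other client may be seen in $W$. By independence the density is
\begin{equation}\label{dens}
g_\sigma(x)=\gamma^n\sum_{\substack{i_1,\dots,i_n\in\Z\\ \text{distinct}}}\
\prod_{k=1}^n\frac1\sigma f\Big(\frac{x_k-i_k}\sigma\Big)
\prod_{j\notin\{i_1,\dots,i_n\}}(1-p_j).
\end{equation}
Extending the last product to all $j$ can only decrease it. Therefore
\begin{equation}\label{lower}
g_\sigma(x)\ge\gamma^n\,Q_\sigma\,S_\sigma(x),
\end{equation}
where
\[
Q_\sigma=\prod_{j\in\Z}(1-p_j),\qquad
S_\sigma(x)=\sum_{\substack{i_1,\dots,i_n\in\Z\\ \text{distinct}}}\
\prod_{k=1}^n\frac1\sigma f\Big(\frac{x_k-i_k}\sigma\Big),
\]
and $S_\sigma=1$ for the empty list. We bound the two factors from below.

\begin{lem}\label{void}
If $\varepsilon=MK/\sigma<1$, then $Q_\sigma\ge e^{-\gamma K/(1-\varepsilon)}$.
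\end{lem}

\begin{proof}
The density of $t_j$ is at most $M/\sigma$, so $p_j\le\varepsilon$. The inequality
$1+u\le e^u$ with $u=p_j/(1-p_j)$ gives
$1-p_j\ge e^{-p_j/(1-p_j)}\ge e^{-p_j/(1-\varepsilon)}$. Multiply over $j$ and use
\eqref{mean}.
\end{proof}

\begin{lem}\label{fatou}
For every $x\in\Omega$, $\liminf_{\sigma\to\infty}S_\sigma(x)\ge1$.
\end{lem}

\begin{proof}
Let $n\ge1$. The conditions $\lfloor\sigma u_k\rfloor=i_k$, $1\le k\le n$, define
a cube of volume $\sigma^{-n}$, so
\[
S_\sigma(x)=\int_{\R^n}
\one\{\lfloor\sigma u_1\rfloor,\dots,\lfloor\sigma u_n\rfloor\text{ distinct}\}
\prod_{k=1}^n f\Big(\frac{x_k-\lfloor\sigma u_k\rfloor}\sigma\Big)\,du .
\]
Whenever the $u_k$ are distinct, and hence almost everywhere, the integrand tends
to $\prod_kf(-u_k)$. This function has integral one, and Fatou's lemma gives the
claim.
\end{proof}

We write $\|\mu-\nu\|=2\sup_A|\mu(A)-\nu(A)|$ for the total variation norm. It
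equals the $L^1$ distance between the densities, and it does not increase when the
same measurable map is applied to both laws.

\begin{theo}\label{main}
Let Assumption \ref{A} hold and fix $T>0$. Let $\mu^{(\sigma)}_{t,T}$ and
$\nu_{t,T}$ be the laws of the restrictions to $(t,t+T]$ of the PSRA process and
of the Poisson process of rate $\gamma\lambda$. Then
\[
\lim_{\sigma\to\infty}\ \sup_{t\in\R}\|\mu^{(\sigma)}_{t,T}-\nu_{t,T}\|=0 .
\]
In particular, if $q_n^{(\sigma)}$ is the probability of $n$ arrivals in
$(t,t+T]$, then
\begin{equation}\label{count}
\sum_{n=0}^\infty\Big|q_n^{(\sigma)}
-e^{-\gamma\lambda T}\frac{(\gamma\lambda T)^n}{n!}\Big|\longrightarrow0
\qquad\text{as }\sigma\to\infty .
\end{equation}
\end{theo}

\begin{proof}
With $\lambda=1$ both processes are invariant in law under integer shifts, so we
may suppose $0\le t<1$. Take $K\ge T+1$, so that $(t,t+T]\subset W$. The arrivals
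in $(t,t+T]$, and their number, are functions of $x\in\Omega$. Both distances in
the statement are therefore at most
\begin{equation}\label{scheffe}
\int_\Omega|\pi-g_\sigma|=2\int_\Omega(\pi-g_\sigma)_+ ,
\end{equation}
where the equality holds because $\pi$ and $g_\sigma$ both have integral one. By
\eqref{lower} and the two lemmas,
$\liminf_{\sigma\to\infty}g_\sigma(x)\ge\gamma^ne^{-\gamma K}=\pi(x)$ for every
$x$. So $(\pi-g_\sigma)_+$ tends to zero pointwise. It is bounded by $\pi$, and
\eqref{scheffe} tends to zero by dominated convergence.
\end{proof}

\noindent
Formula \eqref{count} is the conclusion of \cite[Theorem 2.5]{GNS}, both with and
without deletions.

\begin{rem}\label{spikes}
The inequality in Lemma \ref{fatou} cannot be replaced by convergence to one. The
density
\[
f(u)=\sum_{m\in\Z\setminus\{0\}}\big(1-2^{|m|+1}|u-m|\big)_+
\]
is even, continuous and bounded, and all its moments are finite. It equals one at
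every nonzero integer, so for $n=1$ and $x_1=1$ we have $S_\sigma(x)=\infty$
whenever $\sigma$ is an integer. Thus the hypotheses of \cite{GNS} do not by
themselves make Riemann sums over the whole line converge, and the passage to the
limit in equation (2.26) there calls for a further argument. The proof above uses
only the lower bound, which always holds.
\end{rem}

\section{Complements: general densities and rate of convergence}

In this section we draw two more consequences from the same formulas. We keep
$\lambda=1$ and an integer $K\ge T+1$. First we remove the regularity of $f$.

\begin{prop}\label{general}
The conclusions of Theorem \ref{main} hold when the $X_i$ are i.i.d.\ with any
fixed probability density $f$.
\end{prop}

\begin{proof}
Given $\eta>0$, choose a continuous, compactly supported probability density
$\tilde f$ with $\int|f-\tilde f|\le2\eta$. By maximal coupling there are i.i.d.\
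pairs $(X_i,\tilde X_i)$ with marginal densities $f$ and $\tilde f$ and with
$P(X_i\ne\tilde X_i)\le\eta$. Use the same deletions for the two processes. By
\eqref{tile}, the probability that they differ in $W$ is at most
\[
\E\Big[\one\{X_0\ne\tilde X_0\}\sum_{i\in\Z}
\big(\one\{i+\sigma X_0\in W\}+\one\{i+\sigma\tilde X_0\in W\}\big)\Big]
\le2K\eta ,
\]
for every $\sigma$. Theorem \ref{main} for $\tilde f$ now gives
$\limsup_{\sigma\to\infty}\sup_t\|\mu^{(\sigma)}_{t,T}-\nu_{t,T}\|\le4K\eta$, and
$\eta$ is arbitrary.
\end{proof}

With a little more regularity, the lower bound \eqref{lower} gives a rate.

\begin{prop}\label{rate}
Let Assumption \ref{A} hold, and suppose that $f$ has total variation $V<\infty$
on $\R$. If $\lambda=1$, $K\ge T+1$ is an integer and $\sigma\ge2MK$, then
\[
\sup_{t\in\R}\|\mu^{(\sigma)}_{t,T}-\nu_{t,T}\|\le\frac{5MK^2+2VK}\sigma .
\]
\end{prop}

\begin{proof}
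A Riemann sum of $f$ with mesh $1/\sigma$ differs from $\int f=1$ by at most
$V/\sigma$, and each of its terms is at most $M/\sigma$. In $S_\sigma(x)$, sum
over $i_n$ first, then over $i_{n-1}$, and so on. The sum over $i_k$ omits $k-1$
terms, so it is at least $(1-(V+(k-1)M)/\sigma)_+$. Since $\varepsilon\le1/2$,
Lemma \ref{void} gives
$e^{\gamma K}Q_\sigma\ge e^{-2K\varepsilon}\ge(1-2MK^2/\sigma)_+$. Insert these
bounds in \eqref{lower} and use $\prod(1-a_k)_+\ge1-\sum a_k$ for $a_k\ge0$. The
result is
\[
\big(\pi(x)-g_\sigma(x)\big)_+\le
\frac{\pi(x)}\sigma\Big(2MK^2+nV+\frac{n(n-1)}2M\Big).
\]
Under $\pi$ we have $\E n\le K$ and $\E\,n(n-1)\le K^2$. Integrate and use
\eqref{scheffe}.
\end{proof}

\begin{rem}
Convergence in total variation fails on the whole line. Let $\gamma=1$ and
$\E|X_0|<\infty$, and for a positive integer $m$ let $N_m$ be the number of
arrivals in $(0,m]$. At most $2(|y|+1)$ integers enter or leave $(0,m]$ when
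shifted by $y$. Hence $\E|N_m-m|\le2(\sigma\E|X_0|+1)$; such bounded fluctuations
are well known, see \cite[Section 2]{ACGX}. As $m\to\infty$, the probability of
$|N_m-m|\le m^{1/4}$ therefore tends to one. For the Poisson process it tends to
zero, by the central limit theorem. So on $\R$ the two laws are at distance $2$
for every $\sigma$.
\end{rem}

\section{Conclusions and open problems}

The Poisson limit of the PSRA process on a bounded interval follows from a lower
bound on one explicit density. The schedule enters through two facts. A whole
number of slots has exactly the right mean, and after rescaling the slots form a
grid whose mesh tends to zero. Deletions only contribute the factor $\gamma$.

We have not tried to optimize the dependence on the length of the interval. For
continuous densities of bounded variation, Proposition \ref{rate} allows $T$ to
grow with $\sigma$ as long as $T=o(\sqrt\sigma)$. We leave aside the largest
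admissible growth, as well as delays that have no density. The queueing analysis
in Sections 3 and 4 of \cite{GNS} depends on the correlations of the process at
fixed $\sigma$, and is not addressed by the local limit proved here.

\end{document}
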